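\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[]{algorithm2e}
\usepackage{cite}

\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\sign}{sign}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
A short convergence proof for the hybrid proximal generalized conditional gradient method and optimality of its rate
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In this paper we give a short, elementary proof of the theorem of Bredies, Chenchene and Hosseini that the hybrid proximal generalized conditional gradient method converges in objective value, monotonically and with rate $o(k^{-1/3})$, in any Hilbert space. The proof evaluates one inequality at two points of the segment that joins the current iterate to a solution. It needs no subdifferential calculus, no theory of monotone operators and no case distinction, and it gives an explicit bound. We then show with a planar example that the rate is optimal, which disproves the conjectured rate $o(k^{-1})$.
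\end{abstract}

\section{INTRODUCTION}

\noindent Let $H$ be a real Hilbert space and consider the problem
\begin{equation}\label{eq:problem}
  \min_{u\in H} \ F(u) := f(u)+g(u),
\end{equation}
where $f$ and $g$ are convex and $f$ is smooth. The Hybrid Proximal Generalized Conditional Gradient (HPGCG) method of Bredies, Chenchene and Hosseini \cite{BCH} replaces $F$, at the iterate $u^k$, by the model
\begin{equation}\label{eq:model}
  m_k(w) := f(u^k)+\langle \nabla f(u^k), w-u^k\rangle+g(w).
\end{equation}
For a positive semidefinite operator $P$ with quadratic form $q(u):=\frac12\langle u,Pu\rangle$, it computes
\begin{equation}\label{eq:v}
  v^k\in \arg\min_{w\in H} \ m_k(w)+q(w-u^k),
\end{equation}
and then moves from $u^k$ towards $v^k$. The choice $P=0$ gives the generalized conditional gradient method \cite{BLM}, and a positive definite $P$ gives a relaxed forward--backward method. A blockwise hybrid of the two, with a line-search, appears in \cite[Example 10]{MO}.

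The main result of \cite{BCH}, Theorem 1 there, states that $F(u^k)-\min F$ decreases to zero with rate $o(k^{-1/3})$. Its proof, the only one we know of, passes through three lemmas. It uses the subdifferential optimality conditions for \eqref{eq:v}, a boundedness theorem for $(P+\partial g)^{-1}$ taken from \cite{BBC}, a chain of estimates for the distance between $u^k$ and $v^k$, and, twice, a separate treatment of full and damped steps.

Here, we prove the same theorem without any of these. Besides the usual descent estimate, we use only the three-point inequality for \eqref{eq:v}. Evaluated at a solution, it shows that an energy decreases. Evaluated at one point between $u^k$ and that solution, it bounds the step-size from below. The product of the two bounds gives the rate.

The energy, and the plan of summing the cubes of the residuals, are due to \cite{BCH}. The three-point inequality is classical, see \cite{CT}, and testing a proximal model on a segment towards a solution is a device of Nesterov \cite{Nesterov}. The passage from summability to a little-$o$ rate is also standard, see, e.g., \cite{LW}. We prove each of these ingredients where it is used. In Section \ref{sec:convergence}, we recall the algorithm and prove the theorem. In Section \ref{sec:optimality}, which that proof does not depend on, we show that the rate cannot be improved.

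\section{THE METHOD AND ITS CONVERGENCE ANALYSIS}\label{sec:convergence}

We work under the hypotheses of \cite{BCH}. The function $f:H\to\mathbb{R}$ is convex and has a Lipschitz continuous Fr\'echet gradient, $g:H\to\mathbb{R}\cup\{\infty\}$ is proper, convex and lower semicontinuous, and $F$ is coercive. The linear operator $P:H\to H$ is bounded, self-adjoint and positive semidefinite, and $G:=g+q$ is strongly coercive, i.e., $G(w)/\|w\|\to\infty$ as $\|w\|\to\infty$. In particular, \eqref{eq:problem} and \eqref{eq:v} have solutions.

\subsection{HPGCG algorithm}

The step-size depends on a function $D_f:H\times H\to\mathbb{R}$ such that, for all $u,v\in H$ and $\theta\in[0,1]$,
\begin{itemize}
  \item $f(v)\leq f(u)+\langle\nabla f(u),v-u\rangle+D_f(u,v)$,
  \item $D_f(u,u+\theta(v-u))\leq\theta^2D_f(u,v)$,
  \item $D_f$ maps bounded sets to bounded sets.
\end{itemize}
Since $f$ is convex, we have $D_f\geq0$ and $m_k\leq F$. Moreover, $m_k$ is convex and $m_k(u^k)=F(u^k)$. We denote the decrease of the model by
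\begin{equation}\label{eq:xi}
\begin{aligned}
  \xi_k &:= F(u^k)-m_k(v^k)\\
        &\phantom{:}= \langle\nabla f(u^k),u^k-v^k\rangle+g(u^k)-g(v^k).
\end{aligned}
\end{equation}
Comparing $v^k$ with $u^k$ in \eqref{eq:v} gives $\xi_k\geq0$. The method is stated in Algorithm \ref{alg}. It is Algorithm 1 of \cite{BCH}, where $\xi_k$ is written as $D(u^k)+\frac12\|u^k-v^k\|_P^2$. If the denominator in \eqref{eq:step} vanishes, we read $\theta_k=1$.

\begin{algorithm}[t]
  \SetAlgoLined
  \textbf{Initialize}: $u^0\in\Dom(g)$\\
  \For{$k=0,1,\dots$}{
    Choose any $v^k$ as in \eqref{eq:v} and, with $\xi_k$ from \eqref{eq:xi}, set
    \begin{equation}\label{eq:step}
      \theta_k=\min\left(1,\frac{\xi_k}{2D_f(u^k,v^k)}\right)
    \end{equation}
    $u^{k+1}=(1-\theta_k)u^k+\theta_kv^k$
  }
  \caption{The HPGCG method of \cite{BCH}.}\label{alg}
\end{algorithm}

\subsection{Convergence Analysis}

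Fix a solution $u^*$ of \eqref{eq:problem} and define the residual and the energy
\begin{equation*}
  r_k:=F(u^k)-F(u^*),\qquad E_k:=2r_k+q(u^k-u^*).
\end{equation*}

\begin{lemma}\label{lem:step}
For all $k\geq0$ and $w\in\Dom(g)$, we have
\begin{align}
  \theta_k\xi_k&\leq 2(r_k-r_{k+1}),\label{eq:descent}\\
  F(u^k)-F(w)&\leq\xi_k+q(u^k-w)-q(v^k-w).\label{eq:key}
\end{align}
\end{lemma}
\begin{proof}
The first two properties of $D_f$, the convexity of $m_k$ and the bound $2\theta_kD_f(u^k,v^k)\leq\xi_k$ give
\begin{align*}
  F(u^{k+1})&\leq m_k(u^{k+1})+\theta_k^2D_f(u^k,v^k)\\
            &\leq F(u^k)-\theta_k\xi_k+\tfrac12\theta_k\xi_k,
\end{align*}
which is \eqref{eq:descent}. Next, $v^k$ minimizes $\Phi:=m_k+q(\cdot-u^k)$. As $m_k$ is convex and $q$ is quadratic, for $t\in(0,1)$,
\begin{align*}
  0&\leq\tfrac1t\big(\Phi((1-t)v^k+tw)-\Phi(v^k)\big)\\
   &\leq\Phi(w)-\Phi(v^k)-(1-t)\,q(v^k-w).
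\end{align*}
Inserting $\Phi(w)\leq F(w)+q(u^k-w)$ and $\Phi(v^k)\geq F(u^k)-\xi_k$, and letting $t\to0$, we obtain \eqref{eq:key}.
\end{proof}

\begin{thm}\label{thm:main}
The residuals $\{r_k\}_k$ of Algorithm \ref{alg} are non-increasing and satisfy $r_k=o(k^{-1/3})$. More precisely, there is $C>0$ with $C\geq E_0$ and $C\geq D_f(u^k,v^k)$ for all $k$, and for any such $C$,
\begin{equation}\label{eq:rate}
  \sum_{k=0}^\infty r_k^3\leq 8C^3,\quad\text{so that}\quad r_k\leq\frac{2C}{(k+1)^{1/3}}.
\end{equation}
\end{thm}
\begin{proof}
By \eqref{eq:descent}, $\{r_k\}_k$ is non-increasing. Since $F$ is coercive, $u^k$ stays bounded, and so does $p^k:=\nabla f(u^k)-Pu^k$. Up to a constant, the objective in \eqref{eq:v} is $G+\langle p^k,\cdot\rangle$, hence
\begin{equation*}
  G(v^k)\leq G(u^0)+\|p^k\|\,\|v^k-u^0\|.
\end{equation*}
By strong coercivity, $v^k$ stays bounded too. Thus, $C$ exists.

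Take $w=u^*$ in \eqref{eq:key} and multiply by $\theta_k$. By \eqref{eq:descent} and the convexity of $q$,
\begin{equation}\label{eq:energy}
\begin{aligned}
  \theta_kr_k&\leq\theta_k\xi_k+\theta_k\big(q(u^k-u^*)-q(v^k-u^*)\big)\\
             &\leq E_k-E_{k+1}.
\end{aligned}
\end{equation}
In particular, $E_k\leq C$ for all $k$.

Now take $w=u^k+t(u^*-u^k)$ in \eqref{eq:key}, with $t:=r_k/(2C)\in[0,1]$. Then $F(u^k)-F(w)\geq tr_k=2Ct^2$ by convexity, while $q(u^k-w)=t^2q(u^k-u^*)\leq Ct^2$. Hence $\xi_k\geq Ct^2$, and
\begin{equation}\label{eq:theta}
  \theta_k\geq\min\Big(1,\frac{\xi_k}{2C}\Big)\geq\frac{t^2}{2}=\frac{r_k^2}{8C^2}.
\end{equation}

Together, \eqref{eq:energy} and \eqref{eq:theta} give $r_k^3\leq8C^2(E_k-E_{k+1})$, which sums to \eqref{eq:rate}. Finally, monotonicity yields $\frac k2r_k^3\leq\sum_{j\geq k/2}r_j^3\to0$.
\end{proof}

\begin{remark}
The coercivity of $F$ can be weakened to the existence of a solution $u^*$. Indeed, \eqref{eq:energy} does not use boundedness, so $(F+q(\cdot-u^*))(u^k)\leq F(u^*)+E_0$ for all $k$. As $f$ is convex, $F+q(\cdot-u^*)$ majorizes the sum of $G$ and a continuous affine function. Thus, $\{u^k\}_k$ is bounded, which is all that coercivity was used for.
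\end{remark}

\begin{remark}
The result on the iterates, \cite[Theorem 2]{BCH}, follows from \eqref{eq:energy} by the Opial-type argument given there. Any two weak cluster points $a,b$ of $\{u^k\}_k$ solve \eqref{eq:problem}, because $r_k\to0$. By \eqref{eq:energy}, $q(u^k-a)$ and $q(u^k-b)$ converge, and hence so does $\langle u^k,P(a-b)\rangle$. Its limits along the two subsequences agree, which means $q(a-b)=0$. Therefore, $P^{1/2}u^k\rightharpoonup P^{1/2}a$.
\end{remark}

\section{OPTIMALITY OF THE RATE}\label{sec:optimality}

In \cite[Remark 1]{BCH}, it is conjectured that the rate of Algorithm \ref{alg} is in fact $o(k^{-1})$. We show that no rate better than $o(k^{-1/3})$ holds, even in $\mathbb{R}^2$. In our example, the conditional gradient coordinate oscillates and forces small steps on the proximal coordinate. Placing slow stretches at separated scales is a known way to show that a little-$o$ rate is optimal, see \cite{SW} for gradient flows and \cite{Yang} for an accelerated method.

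\subsection{Planar problem}

Let $h:\mathbb{R}\to\mathbb{R}$ be even and differentiable with $h(0)=0$, and let $h'$ be non-decreasing, $1$-Lipschitz and positive on $(0,\infty)$. On $H=\mathbb{R}^2$, we choose
\begin{equation}\label{eq:example}
\begin{gathered}
  f(x,y)=h(x)+\tfrac12y^2,\qquad g=\mathbb{I}_{\mathbb{R}\times[-1,1]},\\
  q(x,y)=\tfrac12x^2,\quad D_f(u,v)=\tfrac12\|u-v\|^2,\quad u^0=(5,1),
\end{gathered}
\end{equation}
where $\mathbb{I}_S$ equals $0$ on $S$ and $\infty$ elsewhere. The gradient of $f$ is $1$-Lipschitz, all hypotheses of Section \ref{sec:convergence} hold, and $\min F=0$. We write $u^k=(x_k,y_k)$ and $s_k:=h'(x_k)$.

\begin{lemma}\label{lem:example}
For the data \eqref{eq:example} and all $k\geq0$, the point $v^k$ is unique, $x_k>0$, $y_k\neq0$, and
\begin{equation}\label{eq:dynamics}
  x_{k+1}=x_k-\theta_ks_k,\qquad\theta_{k+1}\leq2s_k^2.
\end{equation}
\end{lemma}
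\begin{proof}
Suppose that $x_k>0$ and $a_k:=|y_k|>0$, as is the case for $k=0$. Then $0<s_k\leq x_k$, and the only solution of \eqref{eq:v} is $v^k=(x_k-s_k,-\sign y_k)$. By \eqref{eq:xi} and \eqref{eq:step},
\begin{equation*}
  \theta_k=\frac{s_k^2+a_k(1+a_k)}{s_k^2+(1+a_k)^2}.
\end{equation*}
In particular, $\theta_k<1$ and $\theta_k\leq s_k^2+a_k$. Thus, $x_{k+1}=x_k-\theta_ks_k$ lies in $(0,x_k)$, and
\begin{equation*}
  a_{k+1}=|a_k-\theta_k(1+a_k)|=\frac{s_k^2}{s_k^2+(1+a_k)^2}\in(0,s_k^2].
\end{equation*}
By induction, these relations hold for all $k$. As $s_{k+1}\leq s_k$, they give $\theta_{k+1}\leq s_{k+1}^2+a_{k+1}\leq2s_k^2$.
\end{proof}

\subsection{Slope selection}

By \eqref{eq:dynamics}, the iterates cross an interval on which $h'=\sigma$ with steps of order at most $\sigma^3$. It remains to give $h'$ infinitely many such intervals.

\begin{thm}\label{thm:lower}
Let $\{\varepsilon_k\}_k$ be any positive sequence that tends to zero. Then, there is a function $h$ as above such that Algorithm \ref{alg}, applied to \eqref{eq:example}, satisfies $r_k\geq\varepsilon_kk^{-1/3}$ for infinitely many $k$.
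\end{thm}
\begin{proof}
For $j\geq0$, let $b_j:=8^{-j}$. Choose positive integers $n_0<n_1<\dots$ so large that
\begin{equation}\label{eq:choice}
  \sigma_j:=\Big(\frac{b_j}{2n_j}\Big)^{1/3}\leq\frac{b_j}{2},\qquad
  \varepsilon_{n_j}\leq b_j\Big(\frac{b_j}{2}\Big)^{1/3}.
\end{equation}
The numbers $\sigma_j$ decrease to zero. Let $h'$ be the odd continuous function that equals $\sigma_0$ on $[4,\infty)$, equals $\sigma_j$ on $[b_j,4b_j]$, and is affine on each remaining interval $[4b_{j+1},b_j]=[b_j/2,b_j]$. By \eqref{eq:choice}, its slopes lie in $[0,1]$, so its primitive $h$ with $h(0)=0$ has the required properties.

Fix $j$. We claim that $x_{n_j}\geq2b_j$. This is clear if $x_k>4b_j$ for all $k$. Otherwise, let $l$ be the first index with $x_l\leq4b_j$, and note that $l\geq1$. Since $x\mapsto x-h'(x)$ is non-decreasing,
\begin{equation*}
  x_l\geq x_{l-1}-h'(x_{l-1})\geq4b_j-\sigma_j.
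\end{equation*}
For $k\geq l$, we have $s_k\leq\sigma_j$. Hence, \eqref{eq:dynamics} gives $x_{l+1}\geq4b_j-2\sigma_j\geq3b_j$, as well as $x_k-x_{k+1}\leq2\sigma_j^3$ for all $k\geq l+1$. Consequently,
\begin{equation*}
  x_{n_j}\geq x_{l+1+n_j}\geq3b_j-2n_j\sigma_j^3=2b_j,
\end{equation*}
as claimed. Using $h'=\sigma_j$ on $[b_j,2b_j]$ and \eqref{eq:choice}, we conclude that
$r_{n_j}\geq h(2b_j)\geq b_j\sigma_j\geq\varepsilon_{n_j}n_j^{-1/3}$.
\end{proof}

\begin{remark}
With $\varepsilon_k=1/\log(k+2)$, Theorem \ref{thm:lower} gives a single problem on which $r_k=O(k^{-\alpha})$ fails for every $\alpha>1/3$. This concerns the rule \eqref{eq:step} only, and does not exclude better rates for other step-sizes.
\end{remark}

\end{document}
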